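\documentclass[11pt,a4paper]{scrartcl}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\St}{\mathbb O}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\KL}{\mathrm{KL}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}
\title{The exact minimax risk of clustering\\ on the Stiefel manifold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chr\'etien and Guedj treated clustering as the estimation of a matrix with orthonormal columns, and gave a prediction bound which needs no separation between clusters. We find the best possible bound for their loss. For $n$ Gaussian observations in $\R^d$ whose means take at most $K$ values, we compute the minimax risk, leading constant included, as $K$ and $n/K$ tend to infinity. The result is uniform in $d$, and the clusters may have arbitrary sizes and positions. We also prove a non-asymptotic oracle inequality, with leading constant one, for a generalized Bayesian estimator. This estimator attains the optimal rate in every dimension and the optimal constant in high dimension.
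\end{abstract}

\section{Introduction}
When clusters overlap, their labels cannot be recovered, and guarantees on the misclassification rate say little. One can still ask how much of the noiseless signal an estimated clustering fails to explain. This paper determines how small that quantity can be made in the worst case.

\subsection{Historical background}
Most of the theory of Gaussian clustering is stated in terms of the distance between the means. Consider $n$ points in $\R^d$, with noise variance $\sigma^2$ and $K$ balanced clusters. Even, Giraud and Verzelen \cite{EGV} showed that the squared separation needed for partial recovery is, up to constants,
\begin{equation}\label{eq:EGV}
\sigma^2\Big(\log K+\sqrt{Kd\log K/n}\Big),
\end{equation}
and that exact $K$-means achieves it. Their lower bound holds for large $K$ and $d\gtrsim\log K$. Sharp constants are available for exact recovery \cite{Nda,CY}. Recent work has concentrated on the gap between \eqref{eq:EGV} and what seems feasible in polynomial time \cite{CVa,CVb}. Minimax rates for the singular subspaces of the signal likewise rest on a lower bound on its singular values \cite{CZ,CLM}.

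A second line of work draws the means at random. Lesieur et al.\ \cite{Les} predicted that, for large $K$ and $d$ proportional to $n$, reconstruction becomes possible when the squared norm of the means exceeds $2\sigma^2\sqrt{Kd\log K/n}$. Banks et al.\ \cite{Banks} located this threshold within a factor $\sqrt2$ and conjectured the same constant. Variational characterisations for fixed $K$ are given in \cite{Mio,MW}. When $d$ is of order $\log K$, Romanov, Bendory and Ordentlich \cite{RBO} related the estimation of random means to the capacity of the Gaussian channel.

Fewer results hold for all configurations of the means. Klopp et al.\ \cite{KLTZ} showed that the matrix of means can be estimated with squared error of order $\sigma^2(n\log K+Kd)$. Chr\'etien and Guedj \cite{CG}, building on \cite{AG,DT}, proposed to estimate only the orthonormal factor which encodes the partition. They measured the error by the part of the signal that this factor misses. Their main theorem bounds the error by a multiple of the Frobenius norm of the residual noise, plus a complexity term. Under Gaussian noise, the square of their bound is at least of order $\sigma^2(n-K)d$. The rate of \cite{KLTZ} transfers to this loss, but it pays $Kd$ for estimating the means, which the loss does not require.

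\subsection{Our contribution}
Our main result, Theorem \ref{thm:exact}, is that the minimax risk for the squared loss of \cite{CG} equals $(1+o(1))\sigma^2\Psi$ when $K\to\infty$ and $n/K\to\infty$. Here $\Psi$ is the unique solution in $(0,nd)$ of
\begin{equation}\label{eq:Psi}
-\frac{nd}2\log\Big(1-\frac{\Psi}{nd}\Big)-\frac{Kd}2\log\Big(1+\frac{\Psi}{Kd}\Big)=n\log K .
\end{equation}
Nothing is assumed about the dimension, the means or the cluster sizes. We know of no earlier determination of this risk.

Theorem \ref{thm:oracle} is the direct improvement of the main theorem of \cite{CG}. It is an oracle inequality for a Gibbs posterior, with leading constant one and squared remainder of order $\sigma^2(n\log K+\sqrt{nKd\log K})$. This order is the one suggested by \eqref{eq:EGV}, and the proof is a short PAC-Bayesian argument. Most of the work lies in Theorem \ref{thm:exact}, whose upper bound requires showing that no configuration of the means is asymptotically harder than the Gaussian one.

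Section \ref{sec:main} states the results and Section \ref{sec:algo} describes a sampler. The proofs occupy Sections \ref{sec:oracle} to \ref{sec:cor}.

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm and $\langle\cdot,\cdot\rangle$ for either scalar product. The Stiefel manifold $\St_{n,R}$ consists of the $U\in\R^{n\times R}$ with $U^\top U=I$. For a random matrix or scalar $V$, we set $|V|_p=(\E\|V\|_F^p)^{1/p}$. We write $\rho(f)=\int f\,d\rho$, $\KL$ for the Kullback--Leibler divergence and $\mathrm I$ for mutual information. Throughout,
\[
N=nd,\qquad D=Kd,\qquad H=n\log K,\qquad m=n/K .
\]

\section{Prediction bounds on the Stiefel manifold}\label{sec:main}

\subsection{Model}
Let $2\le K\le n$. We observe
\[
X=[x_1,\dots,x_n]=M+E\in\R^{d\times n},
\]
where $E$ has independent $\cN(0,\sigma^2)$ entries.\footnote{Theorem 1 of \cite{CG} is phrased for a fixed $E$, and Gaussian noise enters in their Theorem 2. Some assumption on the noise is needed. If $E=E'-M$, the data do not depend on $M$, although their noise parameter $\nu_{\max}$ can be taken equal to $\|E'\|_F$.} Let $\mathcal M_K$ be the set of matrices with at most $K$ distinct columns. After splitting clusters if necessary, any $M\in\mathcal M_K$ can be written
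\[
M=[\mu_{k_1},\dots,\mu_{k_n}]=\Upsilon Z,\qquad \Upsilon=[\mu_1,\dots,\mu_K],\qquad Z_{ki}=1_{\{k_i=k\}},
\]
where each cluster $I_k=\{i:k_i=k\}$ has cardinality $n_k\ge1$.

\subsection{Ideal solution and minimax risk}
The partition is encoded by the non-negative Stiefel matrix
\[
U^*=\big[n_1^{-1/2}1_{I_1},\dots,n_K^{-1/2}1_{I_K}\big],
\]
and $T^*=U^*U^{*\top}$ averages over the clusters. Let $\mathcal C_K\subset\St_{n,K}$ be the set of all matrices of this form, so that $\log|\mathcal C_K|\le H$. Define
\[
\cL(U)=\|M(I-UU^\top)\|_F^2 .
\]
For $M\in\mathcal M_K$ we have $MT^*=M$. Hence $\cL(U)=\|M(T^*-UU^\top)\|_F^2$, the square of the loss of \cite{CG}. For $K\le R\le n$, the minimax risk is
\[
\mathcal R_R=\inf_{\hat U}\ \sup_{M\in\mathcal M_K}\E\,\cL(\hat U),
\]
where $\hat U$ ranges over all estimators, possibly randomised, with values in $\R^{n\times R}$. For $U\in\St_{n,R}$,
\begin{equation}\label{eq:proj}
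\cL(U)=\min_{B\in\R^{d\times R}}\|M-BU^\top\|_F^2 .
\end{equation}
Replacing $\hat U$ by a Stiefel matrix whose range contains its columns therefore cannot increase the loss, and the infimum may be restricted to $\St_{n,R}$.

\subsection{Generalized posterior and estimator}
Given a prior $\pi$ on $\St_{n,K}$ and $\lambda>0$, consider the Gibbs measure
\begin{equation}\label{eq:gibbs}
\hat\rho_\lambda(dU)\ \propto\ \exp\Big(-\frac{\lambda}{2\sigma^2}\|X-XUU^\top\|_F^2\Big)\,\pi(dU).
\end{equation}
Our estimator $\hat U_\lambda$ is a draw from $\hat\rho_\lambda$ with $\pi$ uniform on $\mathcal C_K$. For $\lambda=\infty$ we take a minimiser of the criterion over $\mathcal C_K$, that is, exact $K$-means.

The criterion is that of \cite{CG}, but we change the prior and we do not average $U$. Indeed, when the prior is invariant under permutations of the columns, the posterior mean of $U$ has identical columns. By convexity, our bounds for $\hat U_\lambda\hat U_\lambda^\top$ also hold for the posterior mean of $UU^\top$.

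\subsection{A sharp PAC-Bayesian error bound}
\begin{theorem}\label{thm:oracle}
For every $M\in\R^{d\times n}$ and every $\lambda\in[1/2,\infty]$,
\begin{multline*}
\Big(\E\|M(I-\hat U_\lambda\hat U_\lambda^\top)\|_F^2\Big)^{1/2}\le\min_{U\in\mathcal C_K}\|M(I-UU^\top)\|_F\\
+\sigma\Big(2\sqrt{nKd\log K}+10\,n\log K\Big)^{1/2}.
\end{multline*}
In particular, for $M\in\mathcal M_K$,
\[
\E\|M(T^*-\hat U_\lambda\hat U_\lambda^\top)\|_F^2\le\sigma^2\Big(2\sqrt{nKd\log K}+10\,n\log K\Big).
\]
\end{theorem}

The factor $1+\epsilon$ of \cite{CG} becomes $1$, and $M$ need not be exactly clustered. For fixed $K$ and $d=n$, the squared remainder drops from order $\sigma^2n^2$ to order $\sigma^2n$. It is also smaller than the rate of \cite{KLTZ} by an unbounded factor when $Kd\gg n\log K$.

\subsection{The exact minimax risk}
\begin{theorem}\label{thm:exact}
Along any sequence of parameters with $K\to\infty$, $n/K\to\infty$, $K\le R=O(K)$ and arbitrary $d\ge1$,
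\[
\mathcal R_R=(1+o(1))\,\sigma^2\,\Psi,
\]
where $\Psi$ is defined by \eqref{eq:Psi}. In particular,
\[
\frac{\mathcal R_R}{\sigma^2}\sim
\begin{cases}
nd\,(1-K^{-2/d})&\text{if } Kd\ll n\log K,\\[2pt]
2\sqrt{nKd\log K}&\text{if } Kd\gg n\log K.
\end{cases}
\]
In the second case, $\hat U_\lambda$ is asymptotically minimax for every $\lambda\in[1/2,\infty]$.
\end{theorem}

The first expression is equivalent to $nd$ for $d\ll\log K$, and to $2n\log K$ for $d\gg\log K$. Outside the second case, our upper bound goes through the minimax theorem and does not give an explicit estimator with the optimal constant.

The proof also identifies a threshold for random means. Let $Kd\gg n\log K$, and take a uniformly random balanced partition with independent, centred, isotropic Gaussian means such that
\[
\E\|\mu_k\|^2\sim\theta\cdot2\sigma^2\sqrt{Kd\log K/n}.
\]
If $0<\theta<1$, Section \ref{sec:endlower} shows that every estimator in $\St_{n,K}$ satisfies $\E\|M\hat U\|_F^2=o(\E\|M\|_F^2)$. If $\theta>1$, Theorem \ref{thm:oracle} shows that $\hat U_\lambda$ captures a fraction at least $1-1/\theta-o(1)$ of $\E\|M\|_F^2$. The constant proposed in \cite{Les,Banks} is thus the threshold for capturing a positive fraction of the signal. We make no claim about detection, which \cite{Banks} also considers.

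Up to universal constants, no limit is needed and the explicit estimator suffices.

\begin{corollary}\label{cor:rate}
Let $\ell=\min(d,\log K)$ and $\psi=n\ell+\sqrt{nKd\,\ell}$. There are universal constants $c,C_0>0$ such that, for all $K\ge2$, $n\ge C_0K$, $d\ge1$ and $\lambda\in[\log K,\infty]$,
\[
c\,\sigma^2\psi\le\mathcal R_K\le\sup_{M\in\mathcal M_K}\E\,\cL(\hat U_\lambda)\le10\,\sigma^2\psi .
\]
\end{corollary}

\section{A Gibbs sampler}\label{sec:algo}
With the uniform prior on $\mathcal C_K$, the measure \eqref{eq:gibbs} is one of the generalized posteriors of Rigon, Herring and Dunson \cite{RHD}, and it can be explored one label at a time. Pick $i$ uniformly. If it is alone in its cluster, do nothing. Otherwise remove it, let $n_k'$ and $\bar x_k'$ be the sizes and averages of the resulting clusters, and put $i$ in cluster $k$ with probability proportional to
\[
\exp\Big(-\frac{\lambda}{2\sigma^2}\,\frac{n_k'}{n_k'+1}\,\|x_i-\bar x_k'\|^2\Big).
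\]
This is the conditional law of one label given the others, so $\hat\rho_\lambda$ is invariant. Our bounds concern exact draws. The results of \cite{EGV} suggest that polynomial mixing should not be expected in all regimes.

\section{Proof of Theorem \ref{thm:oracle}}\label{sec:oracle}
By scaling, we take $\sigma=1$ in all the proofs. We use the Donsker--Varadhan inequality $\rho(f)\le\KL(\rho,\pi)+\log\pi(e^f)$ and two elementary facts. For $\chi\sim\chi^2_p$, $a\in(0,1)$ and $h\ge0$,
\begin{equation}\label{eq:chi}
\log\E\, e^{a(\chi-p)/2}\le\frac{pa^2}{4(1-a)},\qquad
\inf_{0<a<1}\Big\{\frac{2h}a+\frac{pa}{2(1-a)}\Big\}=2\sqrt{ph}+2h .
\end{equation}

\subsection{A PAC-Bayesian bound for a general prior}
The argument is the usual change of measure \cite{Cat}. As in the analysis of $K$-means in \cite{EGV}, the gain comes from the fact that $\E\|EU\|_F^2=D$ does not depend on $U$.

\begin{lemma}\label{lem:pac}
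Let $\pi$ and $\rho$ be probability measures on $\St_{n,K}$ which do not depend on $E$. For $\lambda>0$ and $a\in(0,1)$ with $a\le\lambda$,
\[
(1-a)\,\E\hat\rho_\lambda(\cL)\le\rho(\cL)+\frac2\lambda\KL(\rho,\pi)+\Big(\frac2a-\frac2\lambda\Big)\E\,\KL(\hat\rho_\lambda,\pi)+\frac{Da}{2(1-a)} .
\]
\end{lemma}
\begin{proof}
We have $\|X-XUU^\top\|_F^2=\cL(U)-G(U)+\|E\|_F^2-D$, where
\[
G(U)=-2\langle M(I-UU^\top),E\rangle+\big(\|EU\|_F^2-D\big).
\]
The Gibbs measure minimises $\rho\mapsto\rho(\cL-G)+\frac2\lambda\KL(\rho,\pi)$, and $\E G(U)=0$. Hence
\[
\E\hat\rho_\lambda(\cL)-\E\hat\rho_\lambda(G)+\tfrac2\lambda\E\,\KL(\hat\rho_\lambda,\pi)\le\rho(\cL)+\tfrac2\lambda\KL(\rho,\pi).
\]
The two terms of $G(U)$ are independent, so \eqref{eq:chi} gives
\[
\log\E e^{aG(U)/2}\le\frac{a^2}2\cL(U)+\frac{Da^2}{4(1-a)} .
\]
The inequalities of Donsker--Varadhan and Jensen, applied to $aG/2-a^2\cL/2$, then yield
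\[
\E\hat\rho_\lambda(G)\le a\,\E\hat\rho_\lambda(\cL)+\frac2a\E\,\KL(\hat\rho_\lambda,\pi)+\frac{Da}{2(1-a)} .
\]
Substituting this bound in the previous inequality for $\E\hat\rho_\lambda(\cL)$ proves the lemma.
\end{proof}

\subsection{Tuning the bound}
Let $\pi$ be uniform on $\mathcal C_K$, and let $\rho$ be the Dirac mass at a minimiser of $\cL$ on $\mathcal C_K$, with value $L_0$. Both divergences are at most $H$, and the proof of Lemma \ref{lem:pac} also covers $\lambda=\infty$. For $u\in(0,1]$, the choice $a=u/(1+u)\le1/2$ gives
\begin{align*}
\E\cL(\hat U_\lambda)&\le(1+u)\Big(L_0+2H+\frac{2H}u+\frac{Du}2\Big)\\
&=L_0+4H+\frac{2H}u+u\Big(L_0+2H+\frac D2\Big)+\frac{Du^2}2 .
\end{align*}
Take $u^2=2H/(L_0+2H+D/2)$, so that $Du^2/2\le2H$. With $\Gamma=2\sqrt{DH}+10H$, we obtain
\[
\E\cL(\hat U_\lambda)\le L_0+2\sqrt{2HL_0}+\Gamma\le\big(\sqrt{L_0}+\sqrt\Gamma\big)^2 ,
\]
which is Theorem \ref{thm:oracle}.

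\section{Proof of Theorem \ref{thm:exact}: the upper bound}\label{sec:upper}

\subsection{Control of $\Psi$}
Equation \eqref{eq:Psi} reads $F(\Psi)=H$, where $F=F_0+F_1$ and
\[
F_0(s)=\frac12\int_0^s\frac{x\,dx}{D+x}=\frac s2-\frac D2\log\Big(1+\frac sD\Big),\qquad F_1(s)=\frac12\int_0^s\frac{x\,dx}{N-x}.
\]
These functions are increasing, convex and zero at the origin, and $F(s)\to\infty$ as $s\to N$. So $\Psi$ is well defined.

\begin{lemma}\label{lem:Psi}
We always have
\begin{equation}\label{eq:Psibounds}
\tfrac12\min(N,H)\le N(1-K^{-2/d})\le\Psi\le2\sqrt{DH}+4H .
\end{equation}
Suppose moreover that $m\to\infty$.
\begin{enumerate}
\item[(i)] If $D=o(H)$, then $D\log(1+\Psi/D)=o(H)$ and $\Psi\sim N(1-K^{-2/d})$.
\item[(ii)] If $d/\log K\to\infty$, then $\Psi=o(N)$, $F_0(\Psi)\sim H$ and $\Psi\ge(2-o(1))\max(H,\sqrt{DH})$.
\item[(iii)] If $D/H\to\infty$, then $\Psi\sim2\sqrt{DH}$.
\end{enumerate}
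\end{lemma}
\begin{proof}
The bounds \eqref{eq:Psibounds} follow, in order, from $1-e^{-2x}\ge\frac12\min(1,x)$, from $F(s)\le-\frac N2\log(1-s/N)$, and from $F_0(s)\ge s^2/(4D+4s)$.

In case (i), $D\log(1+\Psi/D)\le\sqrt{D\Psi}=o(H)$. Thus $\Psi=N(1-e^{-(2+o(1))H/N})$, and we conclude by concavity of $1-e^{-x}$.

In case (ii), $D$ and $H$ are $o(N)$, hence so is $\Psi$. Then $F_1(\Psi)/F_0(\Psi)\le(D+\Psi)/(N-\Psi)\to0$. The last claim follows from $F_0(s)\le\min(s/2,s^2/(4D))$.

Finally, $d/\log K=mD/H$, so (iii) follows from (ii) and \eqref{eq:Psibounds}.
\end{proof}

Since $\mathcal R_R\le\mathcal R_K$, it suffices to treat $R=K$. By passing to subsequences, we may assume that we are in one of three regimes:
\[
\text{(a) } D/H\to\infty;\qquad\text{(b) } d=O(\log K);\qquad\text{(c) } d/\log K\to\infty\text{ and }D=O(H).
\]
Theorem \ref{thm:oracle} and Lemma \ref{lem:Psi}(iii) settle regime (a), with the estimator $\hat U_\lambda$.

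\subsection{Reduction to a Bayes risk}
For the other two regimes we follow the minimax Bayes method familiar from Pinsker's theorem \cite{Pin}. We use the minimax theorem in the following form (\cite[Chapter 2]{LeCam}, \cite[Section 46]{Str}). For a dominated experiment, a compact metric decision space and a non-negative loss which is continuous in the decision, the minimax risk over randomised rules is the supremum of the Bayes risks of finitely supported priors.

Let then $(\Upsilon,Z)$ have an arbitrary finitely supported law, which may vary along the sequence. We must find an estimator in $\St_{n,K}$, allowed to depend on this law, with average loss at most $(1+o(1))\Psi$. Fix $\epsilon\in(0,1/4)$. The terms $O(\cdot)$ and $o(\cdot)$ below may depend on $\epsilon$ and on the sequence $(n,d,K)$, but never on the prior.

For $t\in(0,1]$, let $Y_t$ be $M$ plus independent Gaussian noise of variance $1/t$ per entry. Set
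\[
e(t)=\big|M-\E[M\mid Y_t]\big|_2^2,\qquad g(t)=\big|\E[M\mid Y_t,Z]-\E[M\mid Y_t]\big|_2^2 .
\]
Thus $g(t)$ is the reduction in error obtained by learning the labels.

\begin{lemma}\label{lem:immse}
With $C$ a universal constant,
\[
e(t)\le g(t)+\frac Dt,\qquad\int_0^1g(t)\,dt\le2H,\qquad\big|M-\E[M\mid Y_t]\big|_4^2\le C\,\frac{D+H}t .
\]
\end{lemma}
\begin{proof}
By Pythagoras' theorem,
\[
e(t)-g(t)=\big|M-\E[M\mid Y_t,Z]\big|_2^2\le|M-Y_tT^*|_2^2=D/t .
\]
The identity of Guo, Shamai and Verd\'u \cite{GSV} states that $\mathrm I(M;Y_1)=\frac12\int_0^1e(t)\,dt$ for any square integrable $M$. Applying it with and without conditioning on $Z$ gives
\[
\frac12\int_0^1g(t)\,dt=\mathrm I(M;Y_1)-\mathrm I(M;Y_1\mid Z)=\mathrm I(Z;Y_1)\le H .
\]
For the last bound, let $\tilde M$ be a point of $\mathcal M_K$ closest to $Y_t$. Then $\|\tilde M-M\|_F^2\le2\langle Y_t-M,\tilde M-M\rangle$. Given $M$, the difference $\tilde M-M$ lies in one of at most $e^H$ fixed subspaces of dimension at most $D+1$. Hence $t\|\tilde M-M\|_F^2/4$ is bounded by a maximum of at most $e^H$ chi-square variables with at most $D+1$ degrees of freedom. By \eqref{eq:chi} and a union bound, this maximum has $L^2$ norm $O(D+H)$. Finally, $\tilde M$ is a function of $Y_t$, so Jensen's inequality gives $|M-\E[M\mid Y_t]|_4\le2|M-\tilde M|_4$.
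\end{proof}

\subsection{The low dimensional regime}
In regime (b), we eventually have $d\le K$. The matrix $\E[M\mid X]$ then has rank at most $K$, so by \eqref{eq:proj} the Bayes risk is at most $e(1)$. Write $e(1)=Nq$. We have $q\le1$ and may assume $q>0$.

We use a form of the single crossing property of \cite{GWSV}. Observing $Y_1$ is equivalent to observing $Y_t$ and $Y_{1-t}$ with independent noises. Considering the estimators $w\,\E[M\mid Y_t]+(1-w)Y_{1-t}$, we get
\[
e(1)\le\min_w\Big\{w^2e(t)+(1-w)^2\frac N{1-t}\Big\},\qquad\text{that is,}\qquad e(t)\ge\frac{Nq}{1-(1-t)q}.
\]
Integrating over $[\epsilon,1]$ and using Lemma \ref{lem:immse},
\[
-N\log\big(1-(1-\epsilon)q\big)\le2H+D\log(1/\epsilon).
\]
Hence $(1-\epsilon)q\le1-K^{-2/d}\epsilon^{1/m}$. In this regime $1-K^{-2/d}$ is bounded away from zero and $D=o(H)$. Lemma \ref{lem:Psi}(i) gives $(1-\epsilon)e(1)\le(1+o(1))\Psi$. As $\epsilon$ is arbitrary, regime (b) is settled.

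\subsection{The intermediate regime: an estimator with side information}
From now on we are in regime (c), where $\Psi$ is of order $H$. The posterior mean of $M$ may have rank larger than $K$, and its error includes the cost of estimating the means. We shall instead use the $K$ vectors of posterior label probabilities, computed with a small amount of side information. Section \ref{sec:remove} removes that information by Lemma \ref{lem:pac}. Simplifying a posterior by revealing a little information is a known device \cite{Mon}. Here the information is a noisy Johnson--Lindenstrauss sketch \cite{JL} of estimated means.

\paragraph{Choice of a noise level.}
Let $s=(1+\epsilon)\Psi/(1-2\epsilon)$. By convexity of $F_0$ and Lemma \ref{lem:Psi}(ii), we eventually have
\begin{align*}
\int_\epsilon^{1-\epsilon}\frac{s^2}{s+D/t}\,dt&=2F_0((1-\epsilon)s)-2F_0(\epsilon s)\\
&\ge2F_0((1-2\epsilon)s)\ge2(1+\epsilon)F_0(\Psi)>2H .
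\end{align*}
By Lemma \ref{lem:immse}, there is a $t\in[\epsilon,1-\epsilon]$ with
\begin{equation}\label{eq:goodt}
g:=g(t)\le\frac{s^2}{s+D/t}\le s .
\end{equation}
Fix this $t$. We split the observation as in \cite{Nem}. With $E'$ an independent copy of $E$, put
\[
Y=X+\sqrt{(1-t)/t}\;E',\qquad Y'=X-\sqrt{t/(1-t)}\;E' .
\]
The noises $Y-M$ and $Y'-M$ are independent, with variances $1/t$ and $1/(1-t)$.

\paragraph{The side information.}
Let
\[
\hat M=[\hat M_1,\dots,\hat M_n]=\E[M\mid Y],\qquad A=[\alpha_1,\dots,\alpha_K]=\E[\Upsilon\mid Y,Z],
\]
so that $|AZ-\hat M|_2^2=g$. Let $j_k$ be the first index minimising $\|\hat M_i-\alpha_k\|$ over $i\in I_k$, and put $\Theta=[\hat M_{j_1},\dots,\hat M_{j_K}]$. By construction,
\begin{equation}\label{eq:anchor}
\|A-\Theta\|_F\le\|(A-\Theta)Z\|_F\le\|AZ-\hat M\|_F .
\end{equation}
Set $r=\lceil\sqrt m\log K\rceil$ and $\delta^2=(\log K)/m$. Draw $\Phi\in\R^{r\times d}$ with $\cN(0,1/r)$ entries and $\zeta\in\R^{r\times K}$ with $\cN(0,\delta^2/r)$ entries, all independent of each other and of the rest. The side information is
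\[
S=\big((n_k,j_k)_{k\le K},\ \Phi(A-\Theta)+\zeta\big).
\]
Let $\mathcal F$ be the $\sigma$-field generated by $(Y,\Phi,S)$, and define
\[
W=\E[Z\mid\mathcal F],\qquad\Delta=Z-W,\qquad L=\E\|M-\Upsilon W\|_F^2=|\Upsilon\Delta|_2^2 .
\]
The sizes $n_k$ and the matrices $\Theta$ and $\Phi A+\zeta$ are $\mathcal F$-measurable. In particular,
\begin{equation}\label{eq:marg}
W_{ki}\ge0,\qquad\sum_kW_{ki}=1,\qquad\sum_iW_{ki}=n_k .
\end{equation}
Our aim is to show that $L\le s+o(H)$.

For $V=[v_1,\dots,v_K]$, the $i$th column of $V\Delta$ is $\sum_kW_{ki}(v_{k_i}-v_k)$. By Jensen's inequality,
\begin{equation}\label{eq:J}
\|V\Delta\|_F^2\le\sum_i\Big(\sum_kW_{ki}\|v_{k_i}-v_k\|\Big)^2\le\sum_{i,k}W_{ki}\|v_{k_i}-v_k\|^2=:\omega(V)^2 .
\end{equation}

\begin{lemma}\label{lem:rough}
Both $|\omega(A)|_4$ and $|\omega(\Upsilon)|_4$ are $O(\sqrt H)$. In particular, $L=O(H)$.
\end{lemma}
\begin{proof}
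We have $AZ-\hat M=\E[M-\hat M\mid Y,Z]$. By Lemma \ref{lem:immse} and \eqref{eq:anchor}, the matrices $\Upsilon Z$, $AZ$, $\Theta Z$ and $\hat M$ are therefore within $O(\sqrt H)$ of each other for $|\cdot|_4$. Write
\[
v_{k_i}-v_k=(v_{k_i}-\hat M_i)+(\hat M_i-\hat M_{j_k})+(\hat M_{j_k}-v_k).
\]
Minkowski's inequality and \eqref{eq:marg} give
\[
\omega(V)\le\|VZ-\hat M\|_F+\E\big[\|\hat M-\Theta Z\|_F^2\mid\mathcal F\big]^{1/2}+\|(\Theta-V)Z\|_F .
\]
For $V=A$ and $V=\Upsilon$, each term has $L^4$ norm $O(\sqrt H)$.
\end{proof}

\subsection{Control of $A\Delta$ and of the noise}
We use twice the following consequence of Bernstein's inequality and a union bound. Consider at most $K^4$ averages, each of $p$ independent copies of a product of two jointly Gaussian standard variables. The largest deviation of these averages from their expectations has $L^2$ norm
\begin{equation}\label{eq:bern}
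O\Big(\sqrt{\frac{\log K}p}+\frac{\log K}p\Big).
\end{equation}

\begin{lemma}\label{lem:A}
We have $|A\Delta|_2^2\le g+o(H)$.
\end{lemma}
\begin{proof}
Let $\tilde A=\Phi A+\zeta$. Then $\tilde AW=\E[\tilde AZ\mid\mathcal F]$ is the best $\mathcal F$-measurable approximation of $\tilde AZ$ in $L^2$. Comparing it with $\Phi\hat M$,
\[
|\tilde A\Delta|_2\le|\Phi(AZ-\hat M)+\zeta Z|_2\le\sqrt g+\delta\sqrt n .
\]
By \eqref{eq:marg} and convexity, $\|\zeta W\|_F\le\|\zeta Z\|_F$, so $|\zeta\Delta|_2\le2\delta\sqrt n$. Since $n\delta^2=H/m$ and $g=O(H)$, it follows that
\[
|\Phi A\Delta|_2^2\le(\sqrt g+3\delta\sqrt n)^2=g+o(H).
\]
Let $\eta_1$ be the maximum of $|\langle\Phi u,\Phi v\rangle-\langle u,v\rangle|$, where $u$ and $v$ range over the non-zero differences $\alpha_k-\alpha_l$, normalised to unit length. (An empty maximum is zero.) As $\Phi$ is independent of $A$, the bound \eqref{eq:bern} with $p=r$ gives $|\eta_1|_2=o(1)$. Expanding the squared norm of each column of $A\Delta$ and using \eqref{eq:J},
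\[
\|A\Delta\|_F^2\le\|\Phi A\Delta\|_F^2+\eta_1\,\omega(A)^2 .
\]
The last term has expectation $o(H)$, by the Cauchy--Schwarz inequality and Lemma \ref{lem:rough}.
\end{proof}

Let $\bar Y\in\R^{d\times K}$ collect the averages of the columns of $Y$ over the true clusters. Then $\bar Y=\Upsilon+\Xi$, where the $k$th column of $\Xi$ is $\gamma_k/\sqrt{tn_k}$. Given $(\Upsilon,Z)$, the $\gamma_k$ are independent $\cN(0,I_d)$ vectors.

\begin{lemma}\label{lem:noise}
We have $|\Xi\Delta|_2^2\le D/t+o(H)$ and $\E|\langle\Upsilon\Delta,\Xi\Delta\rangle|=o(H)$.
\end{lemma}
\begin{proof}
Put $a_i=\sum_k|\Delta_{ki}|/\sqrt{n_k}$. By the Cauchy--Schwarz inequality and \eqref{eq:marg},
\[
\sum_ia_i^2\le2\sum_{i,k}\frac{Z_{ki}+W_{ki}}{n_k}=4K .
\]
Let $\eta_2=\max_{k,l}|\langle\gamma_k,\gamma_l\rangle/d-1_{\{k=l\}}|$. Since $d/\log K\to\infty$, the bound \eqref{eq:bern} gives $\E\eta_2=o(1)$. Expanding the squares,
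\[
\|\Xi\Delta\|_F^2\le\frac dt\Big(\sum_{i,k}\frac{\Delta_{ki}^2}{n_k}+4K\eta_2\Big).
\]
Given $\mathcal F$, the sum has expectation $\sum_{i,k}W_{ki}(1-W_{ki})/n_k\le K$. As $D=O(H)$, the first claim follows.

Next, let $\eta_3$ be the maximum of $|\langle u,\gamma_l\rangle|$ over $l\le K$ and over the normalised non-zero differences $u$ of the $\mu_k$. Given $(\Upsilon,Z)$, this involves at most $K^3$ standard Gaussian variables, so $|\eta_3|_2=O(\sqrt{\log K})$. By \eqref{eq:J},
\[
|\langle\Upsilon\Delta,\Xi\Delta\rangle|\le\frac{\eta_3}{\sqrt t}\sum_ia_i\sum_kW_{ki}\|\mu_{k_i}-\mu_k\|\le2\sqrt{K/t}\;\eta_3\,\omega(\Upsilon).
\]
By Lemma \ref{lem:rough}, the expectation is $O(\sqrt{HK\log K})=O(H/\sqrt m)$.
\end{proof}

\subsection{Combining the estimates}
\begin{proposition}\label{prop:L}
We have $L\le s+o(H)$.
\end{proposition}
\begin{proof}
The matrices $\Delta$ and $\bar Y$ are functions of $(Y,Z,\Phi,\zeta)$, and $\E[\Upsilon\mid Y,Z,\Phi,\zeta]=A$. Hence
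\[
\E\langle\Upsilon\Delta,\bar Y\Delta\rangle=\E\langle A\Delta,\bar Y\Delta\rangle .
\]
By Lemma \ref{lem:noise}, the left-hand side is $L+o(H)$, and $|\bar Y\Delta|_2^2\le L+D/t+o(H)$. Apply the Cauchy--Schwarz inequality and Lemma \ref{lem:A} to the right-hand side. Since $L$, $g$ and $D/t$ are $O(H)$, we obtain
\[
L^2\le g\,(L+D/t)+o(H^2).
\]
Suppose $L>s$. Then $(L+D/t)/(s+D/t)\le L/s$, so \eqref{eq:goodt} gives $L^2\le sL+o(H^2)$. It remains to divide by $L$, which exceeds $s$ and is thus at least of order $H$.
\end{proof}

\subsection{Removing the side information}\label{sec:remove}
The matrix $W$ has $K$ rows and is a Borel function of $(Y,\Phi,S)$. Gram--Schmidt orthonormalisation provides a Borel map $U(Y,\Phi,S)\in\St_{n,K}$, defined for all values of its arguments, whose range contains these rows. By \eqref{eq:proj},
\[
\E\,\cL(U(Y,\Phi,S))\le L .
\]

Let $\rho_0$ be the law of $S$ given $(\Upsilon,Z,Y,\Phi)$. It is the product of a Dirac mass and a Gaussian measure centred at $\Phi(A-\Theta)$. Let $\pi_0$ be the product of the uniform law on $\{1,\dots,n\}^{2K}$ and of $\cN(0,vI_{rK})$, with $v=(K\delta^2+s)/(rK)$. Then
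\[
\KL(\rho_0,\pi_0)=2K\log n+\frac{rK}2\Big(\log\frac{vr}{\delta^2}-1\Big)+\frac{K\delta^2+\|\Phi(A-\Theta)\|_F^2}{2v}.
\]
By \eqref{eq:goodt} and \eqref{eq:anchor}, $\E\|\Phi(A-\Theta)\|_F^2\le s$. Also, $s/(K\delta^2)=O(m^2)$. Therefore
\[
\E\,\KL(\rho_0,\pi_0)\le2K\log n+\frac{rK}2\log\Big(1+\frac s{K\delta^2}\Big)=O\Big(\frac{H\log m}{\sqrt m}\Big).
\]

Let $\rho$ and $\pi$ be the images of $\rho_0$ and $\pi_0$ under $U(Y,\Phi,\cdot)$, so that $\KL(\rho,\pi)\le\KL(\rho_0,\pi_0)$. Draw $\hat U$ from the Gibbs measure \eqref{eq:gibbs} with prior $\pi$, data $Y'$, noise variance $1/(1-t)\le1/\epsilon$ and $\lambda=m^{-1/4}$. This uses only $Y$, $Y'$ and $\Phi$, so $\hat U$ is a randomised estimator based on $X$ alone.

Apply Lemma \ref{lem:pac} with $a=\lambda$, conditionally on $(\Upsilon,Z,Y,\Phi)$ and after rescaling. Taking expectations,
\[
(1-\lambda)\,\E\cL(\hat U)\le L+\frac1\epsilon\Big(\frac2\lambda\E\,\KL(\rho_0,\pi_0)+\frac{D\lambda}{2(1-\lambda)}\Big)=L+o(H).
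\]
With Proposition \ref{prop:L}, this gives $\E\cL(\hat U)\le\big(\frac{1+\epsilon}{1-2\epsilon}+o(1)\big)\Psi$, uniformly over the priors. Letting $\epsilon\to0$ settles regime (c) and completes the upper bound.

\section{Proof of Theorem \ref{thm:exact}: the lower bound}\label{sec:lower}
By passing to subsequences, we may assume that either $D=o(H)$ or $H=O(D)$. In the first case, take the labels independent and uniform. In the second, fix sizes $n_k\in\{\lfloor m\rfloor,\lceil m\rceil\}$ with sum $n$, and take the labels uniform among the assignments with these sizes. In both cases the means are independent $\cN(0,\tau I_d)$ vectors, independent of the labels. Let $P_\tau$ be the resulting law of $X$, and set
\[
Q_\tau=\cN(0,(1+\tau)I_N),\qquad\kappa(\tau)=\KL(P_\tau,Q_\tau),\qquad q(\tau)=\frac\tau{1+\tau}.
\]

\subsection{From the divergence to the risk}
That a small divergence prevents estimation is familiar for the mean squared error \cite{Banks,NZ}. The next lemma is a version for the loss $\cL$.

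\begin{lemma}\label{lem:red}
Let $\epsilon\in(0,1]$, $p=Rd+1\le N$ and $\kappa=\kappa((1+\epsilon)\tau)$. Under the prior with variance $\tau$, every estimator $\hat U\in\St_{n,R}$ satisfies
\[
\E\cL(\hat U)\ge(N-p)\,q(\tau)-\frac4\epsilon\big(\sqrt{p\kappa}+\kappa\big).
\]
\end{lemma}
\begin{proof}
After conditioning on any auxiliary randomness, $\hat U$ is a function of $X$. Let $\Pi$ be the orthogonal projection of $\R^{d\times n}$ onto a subspace of dimension $p$, chosen measurably in $X$, which contains $X$ and all the matrices $B\hat U^\top$. Put $q=q(\tau)$ and $V=M-qX$. By \eqref{eq:proj},
\[
\cL(\hat U)\ge\|M-\Pi M\|_F^2=\|V\|_F^2-\|\Pi V\|_F^2 .
\]
Moreover $\E\|V\|_F^2=N\big((1-q)^2\tau+q^2\big)=Nq$. It remains to bound $\E\|\Pi V\|_F^2$.

Let $X'=M+E'/\sqrt\epsilon$, with $E'$ an independent copy of $E$. Let $\mathbb P$ be the law of $(X,X')$, and let $\mathbb Q$ be its law when $M$ has instead independent $\cN(0,\tau)$ entries. The matrix $(X+\epsilon X')/\sqrt{1+\epsilon}$ has law $P_{(1+\epsilon)\tau}$ under $\mathbb P$ and $Q_{(1+\epsilon)\tau}$ under $\mathbb Q$. In both models it is independent of $X-X'$, whose law is the same. Hence $\KL(\mathbb P,\mathbb Q)=\kappa$.

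Under $\mathbb Q$, the matrix $X'-qX$ is independent of $X$ and has independent $\cN(0,q+1/\epsilon)$ entries. So $\|\Pi(X'-qX)\|_F^2/(q+1/\epsilon)$ has law $\chi^2_p$. The Donsker--Varadhan inequality and \eqref{eq:chi} give
\[
\E\|\Pi V\|_F^2+\frac p\epsilon=\E_{\mathbb P}\|\Pi(X'-qX)\|_F^2\le\Big(q+\frac1\epsilon\Big)\big(p+2\sqrt{p\kappa}+2\kappa\big).
\]
Since $q+1/\epsilon\le2/\epsilon$, the lemma follows.
\end{proof}

\subsection{Control of the Kullback--Leibler divergence}
\begin{lemma}\label{lem:KL}
Fix $\epsilon\in(0,1)$. If $Nq(\tau)\le(1-\epsilon)\Psi$, then $\sqrt{D\kappa(\tau)}+\kappa(\tau)=o(\Psi)$.
\end{lemma}

\begin{proof}[Proof when $D=o(H)$]
This is the soft covering argument of information theory \cite{Wyn,HK}. Let $q=q(\tau)$, and let
\[
\imath(\mu,x)=\frac d2\log(1+\tau)+\frac{\|x\|^2}{2(1+\tau)}-\frac{\|x-\mu\|^2}2
\]
be the log-density of $\cN(\mu,I_d)$ with respect to $\cN(0,(1+\tau)I_d)$. Put $\imath=\imath(\mu_{k_1},x_1)$. Given the means, the columns of $X$ are independent. Convexity of the divergence, followed by Jensen's inequality over the $\mu_k$ with $k\ne k_1$, gives
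\[
\kappa(\tau)\le n\,\E\log\Big(\frac1K\sum_ke^{\imath(\mu_k,x_1)}\Big)\le n\,\E\log\big(1+e^{\imath-\log K}\big).
\]
A direct computation shows that $\E\imath=-\frac d2\log(1-q)$ and $\operatorname{Var}\imath=dq$. By convexity of $F$ and Lemma \ref{lem:Psi}(i),
\[
n\,\E\imath=F(Nq)+\frac D2\log\Big(1+\frac{Nq}D\Big)\le(1-\epsilon+o(1))H .
\]
With $b=\frac\epsilon4\log K$, we thus eventually have $\E\imath\le\log K-2b$. Now use the inequalities $\log(1+e^y)\le e^{-b}+(y+b)_+$ and $(y-b)_+\le y^2/(4b)$:
\[
\kappa(\tau)\le ne^{-b}+n\,\E(\imath-\E\imath-b)_+\le nK^{-\epsilon/4}+\frac{Nq}{\epsilon\log K}.
\]
By \eqref{eq:Psibounds}, $n=O(\Psi)$ and $D=o(\Psi)$. Hence $\kappa(\tau)=o(\Psi)$, and the claim follows.
\end{proof}

\begin{proof}[Proof when $H=O(D)$]
Here $d/\log K\to\infty$, and by Lemma \ref{lem:Psi}(ii) it suffices to show that $\kappa(\tau)=o(H)$. Put $\bar m=\lceil m\rceil$ and $\beta=\bar m\tau$. Since $\Psi=o(N)$, we have $\tau\to0$ and $D\beta\sim Nq(\tau)$. Also, $\Psi=O(\sqrt{DH})$. Thus, eventually,
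\begin{equation}\label{eq:beta}
D\beta\le\Psi,\qquad\beta=O(1),\qquad d\beta^2=O(m\log K).
\end{equation}

\emph{Step 1: reduction to a single cluster.}
The function $\log(dQ_\tau/dQ_0)$ is affine in $\|X\|_F^2$, which has the same mean under $P_\tau$ and $Q_\tau$. Hence
\[
\kappa(\tau)=\KL(P_\tau,Q_0)-\KL(Q_\tau,Q_0)\le\KL(P_\tau,Q_0).
\]
For a set $A\subset\{1,\dots,n\}$, let $x_A=\sum_{i\in A}x_i$. The likelihood ratio for $A$ forming one cluster is
\[
\Lambda(A)=(1+|A|\tau)^{-d/2}\exp\Big(\frac{\tau\|x_A\|^2}{2(1+|A|\tau)}\Big).
\]
The density $dP_\tau/dQ_0$ is the average of $\prod_k\Lambda(A_k)$ over the ordered partitions with sizes $(n_k)$. Their number is $n!/\prod_kn_k!\ge(n/(e\bar m))^n\ge(K/(2e))^n$. Dropping the constraint that the $A_k$ form a partition, we get
\begin{equation}\label{eq:single}
\kappa(\tau)\le n\log(2e)+K\,\E\log\mathcal Z,\qquad\mathcal Z=\sum_{|A|\le\bar m}K^{-|A|}\Lambda(A).
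\end{equation}
We shall prove that $\E\log\mathcal Z=o(m\log K)$, conditionally on the true partition.

\emph{Step 2: integrating out the small intersections.}
This step is in the spirit of the conditional second moment method used in \cite{Banks} for other models. Choose integers $J\to\infty$ with $J=o(\min(m,\log K))$, and put $w_0=\beta^2/J=o(1)$. Let $\mathcal B$ be the family of sets of size at most $\bar m$ which meet at most $J$ true clusters. Then
\[
h:=\log|\mathcal B|\le J(\log K+\bar m)=o(m\log K).
\]
For $|A|\le\bar m$, let $B=B(A)\in\mathcal B$ be the union of those intersections $A\cap I_k$ which have more than $\bar m/J$ elements. The sets $B$ and $A\setminus B$ meet different clusters. So $x_{A\setminus B}$ is independent of $x_B$, and its law is $\cN(0,vI_d)$ with
\[
\tau v=|A\setminus B|\tau+w,\qquad w=\tau^2\sum_k|(A\setminus B)\cap I_k|^2\le w_0 .
\]
For $\xi\sim\cN(0,vI_d)$ and $cv<1$, we have $\E e^{c\|x+\xi\|^2/2}=(1-cv)^{-d/2}e^{c\|x\|^2/(2(1-cv))}$. Take $c=\tau/(1+|A|\tau)$, for which $(1+|A|\tau)(1-cv)=1+|B|\tau-w$. The resulting expression increases with $w$, so
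\[
\E[\Lambda(A)\mid x_B]\le\Lambda^+(B):=(1+|B|\tau-w_0)^{-d/2}\exp\Big(\frac{\tau\|x_B\|^2}{2(1+|B|\tau-w_0)}\Big).
\]
Now
\[
\mathcal Z\le\Big(\max_{B\in\mathcal B}K^{-|B|}\Lambda^+(B)\Big)\sum_{|A|\le\bar m}K^{-|A\setminus B(A)|}\frac{\Lambda(A)}{\Lambda^+(B(A))},
\]
and the sum has expectation at most $|\mathcal B|(1+1/K)^n\le e^{h+m}$. By Jensen's inequality,
\begin{equation}\label{eq:heavy}
\E\log\mathcal Z\le h+m+\E\max_{B\in\mathcal B}\big\{\log\Lambda^+(B)-|B|\log K\big\}.
\end{equation}

\emph{Step 3: the large intersections.}
Let $B\in\mathcal B$ be non-empty and $y=|B|\tau\le\beta$. The coordinates of $x_B$ are independent centred Gaussian variables with a common variance at most $|B|(1+y)$. Hence $\tau\|x_B\|^2\le y(1+y)\chi_B$, with $\chi_B\sim\chi^2_d$. Using $1+y-w_0\ge(1+y)(1-w_0)$ and $w_0\le1/2$, we obtain
\begin{align*}
\log\Lambda^+(B)&\le-\frac d2\log\big((1+y)(1-w_0)\big)+\frac{y\chi_B}{2(1-w_0)}\\
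&\le\frac d2\big(y-\log(1+y)\big)+O(dw_0)+\beta(\chi_B-d)_+ ,
\end{align*}
uniformly in $B$. For the empty set, only the term $O(dw_0)$ is present. By convexity of $F_0$ and \eqref{eq:beta},
\[
\frac d2\big(y-\log(1+y)\big)=\frac{F_0(Dy)}K\le\frac{|B|}{\bar m}\,\frac{F_0(\Psi)}K\le|B|\log K .
\]
Furthermore, \eqref{eq:chi} gives $\E\max_B(\chi_B-d)_+\le2\sqrt{dh}+2h$. Inserting these bounds in \eqref{eq:heavy} and using \eqref{eq:beta},
\[
\E\log\mathcal Z\le h+m+O(d\beta^2/J)+2\sqrt{d\beta^2h}+2\beta h=o(m\log K).
\]
By \eqref{eq:single}, $\kappa(\tau)=o(H)$.
\end{proof}

\subsection{End of the proof}\label{sec:endlower}
Fix $\theta\in(0,1)$ and $\epsilon>0$ with $(1+\epsilon)\theta<1-\epsilon$. Choose $\tau$ with $Nq(\tau)\sim\theta\Psi$. Since $q((1+\epsilon)\tau)\le(1+\epsilon)q(\tau)$, Lemma \ref{lem:KL} eventually applies to $(1+\epsilon)\tau$. As $p=O(D)=o(N)$, Lemma \ref{lem:red} gives
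\[
\E\cL(\hat U)\ge(\theta-o(1))\Psi
\]
for every estimator. Letting $\theta\to1$ proves the lower bound. The two equivalents in Theorem \ref{thm:exact} are parts (i) and (iii) of Lemma \ref{lem:Psi}, so the theorem is proved.

When $d/\log K\to\infty$, this prior has $\E\|M\|_F^2=N\tau\sim\theta\Psi$. Hence $\E\|M\hat U\|_F^2=\E\|M\|_F^2-\E\cL(\hat U)=o(\E\|M\|_F^2)$, as claimed after Theorem \ref{thm:exact}.

\section{Proof of Corollary \ref{cor:rate}}\label{sec:cor}

\subsection{Upper bound}
For $d>\log K$, this is Theorem \ref{thm:oracle}. For $d\le\log K$, comparing the Gibbs measure with the Dirac mass at $U^*$ gives
\[
\E\|X-X\hat U_\lambda\hat U_\lambda^\top\|_F^2\le N+2H/\lambda\le N+2n .
\]
Since $\cL(U)\le2\|X-XUU^\top\|_F^2+2\|E\|_F^2$, the risk is at most $4N+4n\le8\psi$.

\subsection{Lower bound}
By Theorem \ref{thm:exact}, there is a universal $K_0$ such that $\mathcal R_K\ge\Psi/2$ whenever $\min(K,m)\ge K_0$. Take $C_0=\max(K_0,80)$.

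Suppose first that $K\ge K_0$. By \eqref{eq:Psibounds}, $\Psi\ge n\ell/2$. This suffices when $d\le\log K$, for then $\psi\le2n\ell$. When $d>\log K$, we also have $\Psi\ge\sqrt{DH}/2$. Indeed, either $\Psi\ge N/2\ge\sqrt{DH}/2$, or
\[
H=F(\Psi)\le\frac{\Psi^2}{4D}+\frac{\Psi^2}{2N}\le\frac{\Psi^2}D .
\]

Suppose now that $K<K_0$, so that $\psi$ is of the order of $s=\max(n,\sqrt{nd})/80$. Take $M=\mu z^\top$, with $\mu\sim\cN(0,(s/N)I_d)$ and $z$ independent and uniform on $\{-1,1\}^n$. Comparing the law of $X$ given $z$ with $Q_0$,
\[
\mathrm I(z;X)\le\frac s2-\frac d2\log\Big(1+\frac sd\Big)\le\min\Big(\frac s2,\frac{s^2}{4d}\Big)\le\frac n{160}.
\]
For fixed $U\in\St_{n,K}$ and an independent $\gamma\sim\cN(0,I_K)$,
\[
\E e^{\|U^\top z\|^2/4}=\E e^{\langle U\gamma,z\rangle/\sqrt2}\le\E e^{\|\gamma\|^2/4}=2^{K/2}.
\]
By the Donsker--Varadhan inequality, any estimator $\hat U\in\St_{n,K}$ therefore satisfies
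\[
\E\|\hat U^\top z\|^2\le4\,\mathrm I(z;X)+2K\le n/20 .
\]
So $\|\hat U^\top z\|^2>n/2$ has probability at most $1/10$. By the Paley--Zygmund inequality, $\|\mu\|^2\ge s/(4n)$ has probability at least $3/16$. With probability at least $3/16-1/10>0$, we thus have
\[
\cL(\hat U)=\|\mu\|^2\big(n-\|\hat U^\top z\|^2\big)\ge s/8 ,
\]
which proves the corollary.

\end{document}
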